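# The Leading Constant in the VC-dimension of 3D Object Localization from Perspective Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindenbaum and Ben-David showed that the noisy perspective views of a 3D object defined by $k$ polynomials of degree $m$ form a class of VC-dimension $O(\log km)$, with asymptotic constant 712. We lower this constant to 18 for every object, and prove the bound $17\log k+18\log m+O(\log\log km)$ for closed objects. For every noise level, we also construct compact objects whose views have VC-dimension at least $17\log km-O(\log\log km)$. The worst-case constant is therefore exactly 17 for closed objects of bounded degree, including polyhedra. When each measurement has its own error ellipse, it is exactly 18, for all $k$ and $m$.

## Introduction

We study how many image measurements are needed to localize a known 3D object. Lindenbaum and Ben-David reduced this question to bounding the VC-dimension of the class of *extended boundaries*, the $\Delta$-neighborhoods of the object's projected contours (Lindenbaum and Ben-David 94). Their main theorem gives the asymptotic bound $712\log km$.

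We prove the following bounds on the worst-case VC-dimension. Logarithms are to base 2, and terms of order $\log\log km$ are omitted.

| Error regions | Objects | Lower bound | Upper bound |
|---|---|---|---|
| discs of radius $\Delta$ | closed | $17\log km$ | $17\log k+18\log m$ |
| discs of radius $\Delta$ | arbitrary | $17\log km$ | $18\log km$ |
| ellipses | closed or arbitrary | $18\log km$ | $18\log km$ |

The first two rows concern the original class. The first row is asymptotically exact whenever $\log m=o(\log k)$.

The number 18 arises from six pose parameters, each of which can distinguish about $(km)^3$ positions. The improvement to 17 reflects the shape of the errors. When the camera moves parallel to the image plane, the positions in which a given vertex explains a given measurement form a disc, and discs cannot cross one another as thin strips do.

Logarithmic bounds for algebraically parametrized classes were developed in (Goldberg and Jerrum 95) and (Ben-David and Lindenbaum 98). The journal paper (Lindenbaum and Ben-David 99), which we know only from its abstract, also gives logarithmic upper bounds for recognition tasks. The strongest general tool we know is block elimination (Basu, Pollack and Roy 06), recently applied to learning in (Nguyen and Nguyen 26). In our setting it produces $k^4m^{O(1)}$ polynomials per measurement, and hence the leading terms $24\log k+O(\log m)$. We know of no earlier determination of a leading constant for these classes.

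We first recall the connection between learning and recognition. We then prove the upper bounds and construct the objects that give the lower bounds.

## Learnability and the VC-dimension

**Definition 1:** The *growth function* $\Pi(N)$ of a class of sets is the largest number of different intersections that its members have with an $N$-element set. An $N$-element set is *shattered* if all $2^N$ intersections occur. The *VC-dimension* is the largest size of a shattered set.

**Theorem 1** (Blumer et al. 89). *Draw $N\ge8/\epsilon$ independent examples, labeled by a member of a class with growth function $\Pi$. Under the usual measurability conditions, the probability that some member with error greater than $\epsilon$ agrees with all the examples is at most $2\Pi(2N)2^{-\epsilon N/2}$.*

## Learning and recognition

In the model of (Lindenbaum and Ben-David 94), data features are drawn independently and uniformly from the extended boundary of the true view. The interpretation stage may return any pose whose extended boundary contains the data. Its error is the fraction of the true extended boundary that it misses. This is the error in Theorem 1, so a bound on the growth function gives a sufficient number of features for every such procedure.

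## The class of objects - semi-algebraic sets

**Definition 2:** An *object of degree $(k,m)$* is a set
$$V=\{s\in\mathbb R^3:(\operatorname{sign}f_1(s),\dots,\operatorname{sign}f_k(s))\in\mathcal S\},$$
given together with its description. Here the $f_a$ are real polynomials of degree at most $m$, and $\mathcal S\subseteq\{-1,0,1\}^k$.

No smoothness or general position is assumed. Besides Sard's theorem, Ramsey's theorem and quantifier elimination, we use three published results.

**Discriminants** (Nie 12, Section 3). Let $m\ge2$ and $1\le r\le4$. There is a nonzero polynomial in the coefficients of $r$ trivariate polynomials of degree at most $m$, which vanishes whenever they have a common zero with linearly dependent gradients. Its degree is $r\binom4r m^{r-1}(m-1)^{4-r}\le12m^3$. For $r=4$ it vanishes whenever there is a common zero.

**Polynomial partitions** (Guth and Katz 15). Given $n$ points in $\mathbb R^5$ and $D\ge1$, there is a nonzero polynomial of degree at most $D$ such that each *cell*, meaning a connected component of the complement of its zero set, contains $O(n/D^5)$ of the points. There are $O(D^5)$ cells, and the zero set of a nonzero polynomial of bounded degree meets $O(D^4)$ of them (Barone and Basu 12).

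**Bézout's theorem for two blocks** (Morgan and Sommese 87). Consider $a+b$ equations in two blocks of $a$ and $b$ variables, with degrees at most $(d_i,e_i)$ in the blocks. The number of nonsingular solutions is at most the coefficient of $x^ay^b$ in $\prod_i(d_ix+e_iy)$.

## Localization - the VC-dimension of projected semi-algebraic sets

### Object instances and their projections

A pose $t=(R,v)$, with $R$ a rotation, gives the object point $s$ the camera coordinates $(X,Y,Z)=Rs+v$. We put the focal point at the origin of these coordinates and take the focal length as the unit, so that
$$\operatorname{proj}_t(s)=(X/Z,\;Y/Z).$$
Let $c(t)$ denote the focal point in object coordinates.

The upper bounds involve only finitely many poses at a time. After a generic rotation of the object frame, none of their rotations is a half-turn. Each is then represented by a quaternion $(1,\omega)$, whose matrix $A(\omega)=(1+|\omega|^2)R$ has quadratic entries. A common positive factor in $X,Y,Z$ does not affect the image. For the upper bounds we may therefore use
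$$t=(v,\omega)\in\mathbb R^6,\qquad (X,Y,Z)=A(\omega)s+v,\qquad c(t)=-\frac{A(\omega)^{\mathsf T}v}{(1+|\omega|^2)^2}.\tag{1}$$

### Contour generators and extended boundaries

Put $g_a(s,t)=(s-c(t))\cdot\nabla f_a(s)$. Following (Lindenbaum and Ben-David 94), the *contour generator* $G_t$ consists of the points $s\in V$ with $Z>0$ at which either two of the $f_a$ vanish, or $f_a=g_a=0$ for some $a$. The class of extended boundaries is
$$C_\Delta(V)=\big\{\{x\in\mathbb R^2:\operatorname{dist}(x,\operatorname{proj}_tG_t)<\Delta\}: t\text{ a pose}\big\}.$$

More generally, let a data feature be any open ellipse $E$ in the image, taken with its interior. Its *label* at $t$ is 1 if $E$ meets $\operatorname{proj}_tG_t$, and 0 otherwise. These labelings form a class $C_{\rm ell}(V)$, whose restriction to discs of radius $\Delta$ is $C_\Delta(V)$.

The upper bounds also cover two other conventions. To use the full algebraic curves, without trimming them to $V$, keep the $f_a$ and take $V=\mathbb R^3$. To project points behind the camera as well, treat each feature as two features, one for each sign of $Z$.

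The proof of the upper bounds has three steps:

- We locate the poses at which the label of one feature can change.
- For circular errors, we show that few sextuples of object vertices can be responsible for simultaneous changes.
- We count the resulting regions of the parameter space.

All implied constants in these steps are absolute.

### Partitioning the parameter space

Write $t=(u,y)$, where $u=(v_1,v_2)$ and $y=(v_3,\omega)$. A *tube* is a set
$$\{(u,y):\ \rho(y)-|u-\alpha(y)|^2\ge0,\ \ \beta(y)\ge0\},\tag{2}$$
where $\rho$, $\beta$ and the two components of $\alpha$ are polynomials of degree at most 4. For fixed $y$, its slice is a closed disc, a point, or empty.

The first lemma uses the standard device of replacing equations by thin slabs in general position (see Basu, Pollack and Roy 06).

**Lemma 1.** *Let $V$ have degree $(k,m)$, let $E$ be a feature, and let $T\subset\mathbb R^6$ be finite and nonempty. There are a function $\chi:\mathbb R^6\to\{0,1\}$ that agrees on $T$ with the label of $E$, and polynomials $P_0,P_1$ without zeros in $T$, such that:*

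1. *$\deg P_0=O(k^2m^3)$, $\deg P_1=O(k^3m^3)$, and $\chi$ is locally constant on $\{P_0P_1\ne0\}$.*
2. *If $V$ is closed and $E$ is a disc, there is a union $U$ of $O(k^3m^3)$ tubes such that $\chi=1$ on $U$, and $\chi$ is locally constant on $\{P_0\ne0\}\setminus U$.*

**Proof:** We may assume $m\ge2$.

*A compact window.* For each $t\in T$ with label 1, choose a *witness*, a point of $G_t$ that projects into $E$. Shrink $E$ about its center to a closed ellipse $E'\subset E$ that has these projections in its interior. Homogenizing the inequality for $E'$ gives a quadratic form $q$ in $X,Y,Z$. For $Z>0$, the condition $q\ge0$ says that the projection lies in $E'$.

Choose $M,z_0,\eta>0$ so that every witness satisfies $|s|<M$, $Z>z_0$, and $|f_a|>\eta$ whenever $f_a\ne0$. If $t\in T$ has label 0, the compact set
$$\Gamma_t=\{s:q\ge0,\ Z\ge z_0,\ |s|\le M\}$$
misses $G_t$. If $V$ is closed, compactness lets us decrease $\eta$ so that, for these $t$,
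$$\text{no point of }V\cap\Gamma_t\text{ has }f_a=0\text{ and }|f_b|\le\eta\text{ with }a\ne b.\tag{3}$$

*A perturbed contour.* For $\gamma>0$, consider three kinds of polynomials in $s$:

- *window:* $q$, $\ Z-z_0$, $\ M^2-|s|^2$;
- *static:* $f_a$, $\ \pm f_a-\eta$, $\ \gamma\pm f_a$, $\ \gamma\pm\partial_if_a$;
- *moving:* $\gamma\pm g_a$.

Add to each its own perturbation, a polynomial in $s$ of degree at most $m$ whose coefficients are independent of $t$ and at most $\zeta$ in absolute value. We work inside the ball $|s|\le M+1$, and take $\zeta$ so small that the third window polynomial is negative on its boundary.

In the following definitions, every condition refers to the perturbed polynomials. For example, $|f_a|\le\gamma$ means that the perturbations of $\gamma+f_a$ and $\gamma-f_a$ are both nonnegative. Let $\tilde\Gamma_t$ be the set where the window polynomials are nonnegative. For each $\sigma\in\mathcal S$, define the following *pieces*. Each is also subject to $\sigma_bf_b\ge\eta$ for all $b$ with $\sigma_b\ne0$.

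- If $\sigma$ has at least two zeros, its *edge piece* is given by $|f_a|\le\gamma$ for all $a$ with $\sigma_a=0$.
- If $a$ is the only zero of $\sigma$, its *singular piece* is given by $|f_a|\le\gamma$ and $|\partial_if_a|\le\gamma$ for $i=1,2,3$. Its *smooth piece* is given by $f_a=0$ and $|g_a|\le\gamma$.
- If $a$ is the only zero of $\sigma$ and $V$ is closed, there is also a *rim piece* for each $b\ne a$, given by $f_a=0$ and $\sigma_bf_b=\eta$.

Only the smooth pieces depend on $t$. Set $\chi(t)=1$ exactly when $\tilde\Gamma_t$ meets some piece.

*Agreement on $T$.* Suppose that $t\in T$ has label 0, but that $\chi(t)=1$ along a sequence of choices with $\gamma,\zeta\to0$. Passing to a subsequence, we get convergent points of $\tilde\Gamma_t$ in one fixed piece. Their limit lies in $\Gamma_t$ and has sign vector $\sigma$, so it lies in $V$. For a rim piece it violates (3). For any other piece it belongs to $G_t$, which is also impossible. Thus $\chi(t)=0$ for all sufficiently small $\gamma,\zeta$.

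Fix such a $\gamma$, and let $t\in T$ have label 1. Suppose first that two of the $f_a$ vanish at its witness, or that one vanishes together with its gradient. Then the witness satisfies strictly the inequalities of the window and of an edge or singular piece, and does so after a small perturbation. Otherwise the witness is a regular zero of a single $f_a$. For small $\zeta$, the perturbed $f_a$ has a nearby zero, which lies in a smooth piece and in $\tilde\Gamma_t$. In both cases $\chi(t)=1$.

*The polynomials.* Call a nonempty set of at most four perturbed polynomials *admissible* if it contains $f_a$ whenever it contains $\gamma+g_a$ or $\gamma-g_a$. For fixed $t$, each discriminant is a nonzero polynomial in the perturbations. We may therefore choose the perturbations so that no admissible set has zero discriminant at a point of $T$. For sets of static polynomials the discriminant is independent of $t$, and so never vanishes.

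Multiply the moving polynomials by $(1+|\omega|^2)^2$. By (1), all coefficients are now polynomials of bounded degree in $t$, so each discriminant has degree $O(m^3)$ in $t$. Let $P_0$ be the product of the discriminants of the admissible sets with at most two static members. Let $P_1$ be the product for those with exactly three. The static members of an admissible set leave $O(1)$ choices for its other members. The two products therefore have $O(k^2)$ and $O(k^3)$ factors, which gives the degree bounds.

*Local constancy.* The set $\{\chi=1\}$ is closed, by compactness. Suppose that $\chi(t)=1$, and choose $s\in\tilde\Gamma_t$ in some piece. Call a polynomial *tight* if it occurs in the definition of this piece or of the window, and vanishes at $s$. If the tight polynomials have independent gradients in $s$, the implicit function theorem continues $s$ to all nearby poses while keeping them zero. The other inequalities remain strict, so $\chi=1$ near $t$.

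If at least four polynomials are tight, then some four of them form an admissible set with a common zero. If one to three are tight, they form an admissible set themselves. Hence independence holds whenever $P_0(t)P_1(t)\ne0$, which proves part 1.

For part 2, call a point a *vertex* if it lies in an edge, singular or rim piece and three static polynomials vanish there. Common zeros of three static polynomials are nonsingular, so Bézout's theorem gives $O(k^3m^3)$ vertices. For a vertex $p$, formula (1) shows that $\{t:p\in\tilde\Gamma_t\}$ is a tube or is empty, because the perturbations are constants once $p$ is fixed. Let $U$ be the union of these tubes. Then $\chi=1$ on $U$.

If $P_0(t)\ne0$, independence can fail only when three static polynomials are tight at $s$. In a smooth piece, any tight static polynomial other than $f_a$ puts $s$ in a rim piece. So $s$ is a vertex in every case, and $t\in U$. ∎

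### The effect of circular errors

In a family of tubes, call six members an *exposed sextuple* if some nonempty open set of poses lies in all six and meets no other member. The trivial bound for $K$ tubes is $K^6$.

The next lemma improves this bound. It is related to the linear bound for unions of planar discs (Kedem et al. 86) and to bounds for lower envelopes (Sharir 94). Choosing among a fixed set of directions is an idea used in (Agarwal and Sharir 00), and recursion with partitions of constant degree follows (Solymosi and Tao 12).

**Lemma 2.** *A family of $K$ tubes has $O(K^{11/2})$ exposed sextuples.*

**Proof:** Let $F(K)$ be the maximum over families of at most $K$ tubes. In a family attaining it, choose one pose from the open set of each exposed sextuple, and call the resulting set $T$. Let $D$ be a large constant, to be fixed at the end. The implied constants do not depend on $D$.

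*Thirteen partitions.* Put $\theta=\pi/13$, and take the directions $e$ at angles $0,\theta,\dots,12\theta$ in the $u$-plane. Let $\pi_e:\mathbb R^6\to\mathbb R^5$ be the projection along $e$. Choose $T$ generically, so that each $\pi_e$ is injective on $T$ and every hypersurface of degree at most $D$ contains $O(D^5)$ points of $\pi_e(T)$.

For each $e$, take a polynomial partition of $\pi_e(T)$ of degree at most $D$. Set aside the $O(D^5)$ poses that project into one of the thirteen zero sets. From now on, a cell means a cell of any of these partitions.

*Grouping the tubes.* Number the tubes. Each meets a line $\pi_e^{-1}(z)$ in a closed interval or not at all. For two tubes, taken in increasing order, their *relative position* at $z$ records:

- which of them meet the line;
- the order of the endpoints of their intervals, including ties;
- the sign of the difference between their polynomials $\rho$.

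These are semi-algebraic conditions of bounded complexity. By quantifier elimination, the relative position is locally constant outside the zero set of a nonzero polynomial of bounded degree. Say that the pair *crosses* a cell if its relative position is not constant on the cell. Each pair crosses $O(D^4)$ cells.

Color each pair by the set of cells it crosses, together with its relative positions on all other cells. The number of colors is bounded in terms of $D$. Repeated use of Ramsey's theorem splits the tubes into monochromatic *groups* of size $D$ and a remainder whose size is bounded in terms of $D$. All pairs in a group cross the same $O(D^4)$ cells.

For a cell $\tau$, let the list $\Lambda(\tau)$ contain:

- the remainder;
- all members of the groups whose pairs cross $\tau$;
- the first ten and the last ten members of every group.

When $K$ is sufficiently large in terms of $D$,
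$$\sum_\tau|\Lambda(\tau)|=O(KD^4).\tag{4}$$

*Claim.* Let $t\in T$ be a pose that was not set aside, and let $B$ be a tube containing it. For all but at most two directions $e$, the tube $B$ is in the list of the cell containing $\pi_e(t)$.

Suppose that $B$ is missing from the list for a direction $e$. Then $B$ belongs to a group and has at least ten members on each side of it. All pairs in this group have the same relative position at $\pi_e(t)$. Consequently every member meets the line through $t$ in direction $e$. The left endpoints, the right endpoints and the radii of the slices are each weakly monotone along the group. Moreover, the intervals are either pairwise intersecting or pairwise disjoint.

In the first case they have a common point. Suppose that $t$ is at or to the right of it, the other side being symmetric. By monotonicity of the right endpoints, $t$ lies in every member on one side of $B$ in the group. This is impossible, since $t$ lies in only six tubes. So the intervals are disjoint, and they occur along the line in the order of the group or in its reverse.

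Now suppose that this happens for three directions. Starting next to $B$, take ten consecutive members in a direction in which the radii do not increase. Their slices in the $u$-plane through $t$ are discs of radii $r_1\ge\dots\ge r_{10}$ that avoid $t$. Three rays from $t$ each meet all ten discs, in this order and in disjoint chords. The rays lie in a sector of opening less than $\pi$, and the middle one makes an angle of at least $\theta$ with each of the others.

Let the $j$th disc have its center at distance $d_j$ from $t$ and subtend the angle $2\phi$, so that $r_j=d_j\sin\phi$ and $\theta\le\phi<\pi/2$. The middle ray makes an angle $\psi\le\phi-\theta$ with the direction to the center. Its chord therefore has length
$$2d_j\sqrt{\sin(\phi-\psi)\sin(\phi+\psi)}\ \ge\ 2d_j\sin\theta\ \ge\ 2r_{10}\sin\theta .$$
The tenth chord begins after the other nine, and within distance $d_{10}\le r_{10}/\sin\theta$ of $t$. Since $r_{10}>0$, this gives $18\sin^2\theta\le1$. But $18\sin^2(\pi/13)>1.03$. The claim follows.

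*The recursion.* Each pose lies in six tubes, which exclude at most twelve directions. We can therefore assign it to a cell that contains its projection and whose list contains all six tubes. The sextuple is still exposed within that list. So a cell $\tau$ receives at most $F(|\Lambda(\tau)|)$ poses. It also receives $O(|T|/D^5)$ poses, by the choice of the partitions.

By (4), only $O(D^5/C)$ cells have lists longer than $CK/D$. For a large absolute constant $C$, these cells together receive at most $|T|/2$ poses. Hence
$$F(K)\le C'D^5\big(1+F(CK/D)\big)$$
for all sufficiently large $K$, with $C'$ absolute. Fix $D>C$ so that $2C'D^5(C/D)^{11/2}\le1$. The lemma follows by induction on $K$. ∎

### Counting the regions

Tubes are *in general position* if every subfamily of their defining polynomials (2) has independent gradients at each of its common zeros.

**Lemma 3.** *Let $P\ne0$ be a polynomial on $\mathbb R^6$ of degree at most $L$, where $L\ge1$. Let each of $U_1,\dots,U_N$ be a union of at most $K$ tubes, all in general position. Then*
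$$\Omega=\{P\ne0\}\setminus\bigcup_j\partial U_j$$
*has $O\big(L^6+L(NK)^5+N^6K^{11/2}\big)$ connected components.*

**Proof:** Put $\Phi(t)=\ln|P(t)|-|t-t_0|^2$. By Sard's theorem we can choose $t_0$ so that, wherever $P\ne0$, the function $\Phi$ has only nondegenerate critical points, both on $\mathbb R^6$ and on each common zero set of tube polynomials.

On the closure of a component of $\Omega$, the function $\Phi$ attains its maximum at some point $t^*$ with $P(t^*)\ne0$. Let $J=\{j:t^*\in\partial U_j\}$. Consider the tubes that belong to the unions $U_j$, $j\in J$, and contain $t^*$. Let $h_1,\dots,h_r$ be those of their defining polynomials that vanish at $t^*$. Each such tube contributes at least one, since $t^*$ is not interior to its union. General position gives $r\le6$, and so $|J|\le6$.

Near $t^*$, the $h_i$ are part of a coordinate system, and each of the $2^r$ open orthants that they define lies in $\Omega$. Thus $t^*$ serves at most 64 components. Our component contains one of the orthants, so its closure contains a neighborhood of $t^*$ in $\{h_1=\dots=h_r=0\}$. Hence $t^*$ is a critical point of $\Phi$ on this manifold. Being nondegenerate, it gives a nonsingular solution $(t,\mu)$ of
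$$h_1=\dots=h_r=0,\qquad \nabla P-2P\cdot(t-t_0)=\sum_i\mu_i\nabla h_i .$$

By Bézout's theorem for two blocks, there are $O(L^{6-r})$ such solutions for each choice of the $h_i$. The cases $r\le5$ therefore contribute
$$O\Big(\sum_{r\le5}(NK)^rL^{6-r}\Big)=O\big(L^6+L(NK)^5\big).$$

For $r=6$, each choice contributes $O(1)$. There are $O((NK)^5)$ choices involving at most five tubes. If six tubes are involved, the positive orthant at $t^*$ shows that they are an exposed sextuple among the at most $6K$ tubes of the unions $U_j$, $j\in J$. There are $O(N^6)$ sets $J$, so Lemma 2 bounds this case by $O(N^6K^{11/2})$. ∎

**Theorem 2.** *Let $V$ have degree $(k,m)$, with $km\ge4$, and let $\Delta>0$.*

1. *The classes $C_{\rm ell}(V)$ and $C_\Delta(V)$ have growth function $O(N^6k^{18}m^{18})$, and VC-dimension at most*
$$18\log km+6\log\log km+O(1).$$
2. *If $V$ is closed, then $C_\Delta(V)$ has growth function $O(N^6k^{17}m^{18})$, and VC-dimension at most*
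$$17\log k+18\log m+6\log\log km+O(1).$$

**Proof:** Given $N$ features, let $T$ contain one pose for each labeling that occurs. Apply Lemma 1 to every feature with this $T$.

For part 1, let $P$ be the product of all the polynomials $P_0P_1$. Its degree is $O(Nk^3m^3)$, and distinct poses of $T$ lie in distinct components of $\{P\ne0\}$. Lemma 3 with $K=0$ gives the growth bound.

For part 2, let $P$ be the product of the polynomials $P_0$ alone, so that $L=O(Nk^2m^3)$. Let $U_j$ be the union of $K=O(k^3m^3)$ tubes associated with the $j$th feature. Enlarge the tubes by adding a small positive constant to each $\rho$ and each $\beta$. By Sard's theorem, the constants can be chosen to give general position. If they are small enough, the sets $T\cap U_j$ do not change and $T\subset\Omega$.

Suppose that two poses of $T$ lie in one component of $\Omega$. If the component is inside the enlarged $U_j$, both poses were in the original $U_j$, and both give feature $j$ the label 1. Otherwise the component is disjoint from $U_j$, and the labels agree by Lemma 1. Thus the two poses have the same labeling, and so coincide. Lemma 3 now gives
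$$|T|=O\big(N^6k^{17}m^{18}+N^6(km)^{33/2}\big)=O(N^6k^{17}m^{18}).$$

Finally, for $H\ge4$ the inequality $2^N\le HN^6$ implies $N\le\log H+6\log\log H+O(1)$. This gives both bounds on the VC-dimension. ∎

### Objects that are hard to localize

For the lower bounds we return to the poses $(R,v)$. We find six places in the image, each of which responds essentially to one pose parameter. Five of them use points of the object. The sixth also drifts sideways, so it needs a segment of the object or an elongated error region.

For small $\lambda>0$ and $\xi\in\mathbb R^6$, define the pose $t(\xi)$ by
$$R=\exp\begin{pmatrix}0&\lambda\xi_3&\lambda^3\xi_4\\-\lambda\xi_3&0&\lambda^3\xi_5\\-\lambda^3\xi_4&-\lambda^3\xi_5&0\end{pmatrix},\qquad v=\begin{pmatrix}1+\lambda^4\xi_2\\ \lambda^6\xi_6\\ \lambda^9\xi_2-\lambda^{10}\xi_1\end{pmatrix}.$$
For real $w$ and $\nu$, define object points $p_i$ and image points $x_i$ as follows.

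| $i$ | $p_i$ | $x_i$ |
|---|---|---|
| 1 | $(0,\ 0,\ \lambda^5-\lambda^{10}w)$ | $(\lambda^{-5},0)$ |
| 2 | $(0,\ 0,\ \lambda^4-\lambda^8w)$ | $(\lambda^{-4},0)$ |
| 3 | $(\lambda w,\ 1,\ \lambda)$ | $(\lambda^{-1},\lambda^{-1})$ |
| 4 | $(\lambda^3,\ 0,\ \lambda^3-\lambda^6w)$ | $(\lambda^{-3}+1,0)$ |
| 5 | $(0,\ 4\lambda^3,\ 2\lambda^3-4\lambda^6w)$ | $(\lambda^{-3}/2,2)$ |
| 6 | $(0,\ \lambda^6w,\ \lambda^6+\lambda^7\nu)$ | $(\lambda^{-6},0)$ |

**Lemma 4.** *As $\lambda\to0$, uniformly for bounded $\xi,w,\nu$, these points have $Z>0$ and satisfy*
$$\operatorname{proj}_{t(\xi)}p_i(w)=x_i+(w+\xi_i,\,0)+O(\lambda)\qquad(i\le5),$$
$$\operatorname{proj}_{t(\xi)}p_6(w,\nu)=x_6+\big(-\nu\lambda^{-5}+O(\lambda^{-4}),\ \ w+\xi_6+O(\lambda)\big).$$

**Proof:** Rodrigues' formula gives
$$R=\begin{pmatrix}1+O(\lambda^2)&\lambda\xi_3+O(\lambda^3)&O(\lambda^3)\\ O(\lambda)&1+O(\lambda^2)&O(\lambda^3)\\ -\lambda^3\xi_4+O(\lambda^4)&-\lambda^3\xi_5+O(\lambda^4)&1+O(\lambda^6)\end{pmatrix}.$$
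The coordinates of $Rp_i+v$ are therefore:

| $i$ | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| 1 | $1+\lambda^4\xi_2+O(\lambda^8)$ | $O(\lambda^6)$ | $\lambda^5+\lambda^9\xi_2-\lambda^{10}(w+\xi_1)+O(\lambda^{11})$ |
| 2 | $1+\lambda^4\xi_2+O(\lambda^7)$ | $O(\lambda^6)$ | $\lambda^4-\lambda^8w+O(\lambda^9)$ |
| 3 | $1+\lambda(w+\xi_3)+O(\lambda^3)$ | $1+O(\lambda^2)$ | $\lambda+O(\lambda^3)$ |
| 4 | $1+\lambda^3+O(\lambda^4)$ | $O(\lambda^4)$ | $\lambda^3-\lambda^6(w+\xi_4)+O(\lambda^7)$ |
| 5 | $1+O(\lambda^4)$ | $4\lambda^3+O(\lambda^5)$ | $2\lambda^3-4\lambda^6(w+\xi_5)+O(\lambda^7)$ |
| 6 | $1+O(\lambda^4)$ | $\lambda^6(w+\xi_6)+O(\lambda^8)$ | $\lambda^6+\lambda^7\nu+O(\lambda^9)$ |

Dividing $X$ and $Y$ by $Z$ gives the lemma. ∎

**Theorem 3.** *For all $k,m$ with $km\ge4$ and every $\Delta>0$, there are compact objects $V,V'$ of degree $(k,m)$ such that*
$$\operatorname{VCdim}C_\Delta(V)\ge17\log km-34\log\log km-O(1),$$
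$$\operatorname{VCdim}C_{\rm ell}(V')\ge18\log km-36\log\log km-O(1).$$
*The implied constants are absolute.*

**Proof:** We may assume that $km$ is large. Let $\ell$ be the largest integer with $4000\,\ell^22^\ell\le km$, and put $n=2^\ell$. Then $\ell\ge\log km-2\log\log km-O(1)$. It suffices to shatter $17\ell$ discs and $18\ell$ ellipses.

*Reading the bits of a pose.* Put $d_1=\dots=d_5=3\ell$ and $d_6=2\ell$. We use the poses $t(\xi)$ with $\xi_i=2\Delta a_i$, where the $a_i$ are integers and $0\le a_i<2^{d_i}$.

For $0\le b<d_i$, let $A_{i,b}$ be the set of integers in $[0,2^{d_i})$ whose $b$th bit is 1, and put $o_b=4\Delta n^3b$. Define the *cluster* $(i,b)$ and its data point as follows.

- For $i\le5$, the cluster consists of the points $p_i(o_b-2\Delta a)$, $a\in A_{i,b}$. The data point is $x_i+(o_b,0)$.
- For $i=6$, it consists of the segments $\{p_6(o_b-2\Delta a,\nu):|\nu|\le1\}$, $a\in A_{6,b}$. The data point is $x_6+(0,o_b)$.

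The quantity $o_{b'}-o_b+2\Delta(a_i-a)$ vanishes if $b'=b$ and $a=a_i$. Otherwise its absolute value is at least $2\Delta$. Moreover, clusters with different $i$ project arbitrarily far apart as $\lambda\to0$. By Lemma 4, we can fix $\lambda$ so that in all the chosen poses the distance from data point $(i,b)$ to the image of the clusters is

- less than $\Delta/2$, if bit $b$ of $a_i$ is 1;
- greater than $3\Delta/2$, if that bit is 0.

These finitely many strict inequalities persist under small changes of the clusters.

*Making the clusters into grids.* Write $a$ in base $n$. Each $A_{i,b}$ is a Cartesian product of sets of digits. A cluster is therefore an affine image of a product of three sets of size at most $n$, or of two such sets and $[-1,1]$.

Perturb each of these affine maps slightly to make it invertible, keeping the clusters disjoint. Each cluster is now such a product in its own affine coordinates $z_1,z_2,z_3$. There are at most $18\ell$ clusters.

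*Describing the object.* Suppose first that $k\ge108\ell$. Replace each point in the finite factors by a short closed interval around it, and let $V$ be the union of the resulting boxes. Each factor is described by the sign of a product of at most $2n$ linear polynomials, and hence by the signs of $\lceil2n/m\rceil$ polynomials of degree at most $m$. The total number of polynomials is at most $54\ell(2n/m+1)\le k$.

Suppose instead that $k<108\ell$, so that $m\ge36\ell n$. For each cluster, let $h_j$ be the monic polynomial whose roots form its $j$th finite factor. According to the type of the cluster, take
$$h_1(z_1)^2+h_2(z_2)^2+h_3(z_3)^2-\mu\qquad\text{or}\qquad h_1(z_1)^2+h_2(z_2)^2+\mu(z_3^2-1).$$
The set where this polynomial is nonpositive is compact, contains the cluster, and shrinks to it as $\mu\to0^+$. For small $\mu$ these sets are disjoint. Their union $V$ is then the set where the product of the polynomials is nonpositive, and this product has degree at most $36\ell n\le m$.

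In either case, pad the description with nonzero constants to get $k$ polynomials. The object $V$ is compact, contains the clusters, and can be taken inside any neighborhood of them. In particular, it has $Z>0$ in all the chosen poses.

*The labels.* If a bit is 0, its disc misses $\operatorname{proj}_tV$ and has label 0. If the bit is 1, its disc meets $\operatorname{proj}_tV$. For a sufficiently thin $V$ the disc is not contained in $\operatorname{proj}_tV$, so it contains a boundary point $x$ of this compact set.

Let $s\in V$ project to $x$. If $s\notin G_t$, there are two possibilities. Either $s$ is interior to $V$, or exactly one $f_a$ vanishes at $s$ and $g_a\ne0$. In the latter case $V$ contains a surface patch through $s$ that is transversal to the viewing ray. Both possibilities make $x$ interior to $\operatorname{proj}_tV$, a contradiction. Hence the label is 1, and the $17\ell$ discs are shattered.

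*Ellipses.* Take $d_6=3\ell$, and replace the segments by the points $p_6(o_b-2\Delta a,0)$. Replace the discs for $i=6$ by ellipses with the same centers, horizontal semi-axis $\lambda^{-5}$ and vertical semi-axis $\Delta$. These ellipses absorb the horizontal drift $O(\lambda^{-4})$ of Lemma 4, and stay far from the other five places. The same argument shatters $18\ell$ features. ∎

## Conclusion

For closed objects with $\log m=o(\log k)$, the worst-case VC-dimension of the extended boundaries is $(17+o(1))\log k$. With elliptic error regions it is $(18+o(1))\log km$, with no restriction on $k$ and $m$. By Theorems 1 and 2, localizing a closed object with error at most $\epsilon$ and confidence $1-\delta$ is guaranteed by any number $N\ge8/\epsilon$ of features that satisfies
$$\frac{\epsilon N}{2}\ \ge\ 17\log k+18\log m+6\log N+\log\frac1\delta+O(1).$$

Two gaps remain for circular errors. The coefficient of $\log m$ is known only to lie between 17 and 18, and the same is true of the coefficient of $\log k$ for objects that are not closed. The lower bounds also use the unbounded image plane of the model, and we have not determined the constants for a bounded field of view.
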